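# Reconnaissance and planning in a Brownian crowd: the optimal time to collision

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe navigation among many randomly moving obstacles is usually handled by adding up the threats of the individual obstacles. We ask how safe the best policy is. The obstacles form a Poisson field of independent Brownian particles. The agent has maximal speed $v$ and sees the present but not the future.

For a dilute crowd in any dimension $d\ge2$, we prove that the optimal mean time to collision is $e^{\Theta(v)}$. In the plane this holds at every density below the percolation threshold of the obstacles. Above the threshold, the mean time is bounded uniformly in $v$. We also prove that planar policies of sensing range $\rho$ achieve at most $\exp(\sqrt{v\rho}\,\mathrm{polylog}\,v)$, so no superposition of short-range threat functions is close to optimal. The policy that attains the optimal order is a receding-horizon planner derived from Kloster's solution of the angel problem.

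## 1 Introduction

A basic safety requirement in reinforcement learning is a bound on the probability of a fatal accident before a horizon $T$. The requirement is hardest to assess in a crowd, because the state includes the position of every obstacle.

Maeda, Watahiki, Okada and Koyama [1] address this difficulty by superposition. They bound the threat of a crowd by the sum of the threats of its members, and use the sum to steer an agent through randomly moving objects. Their bound assumes a baseline policy that cannot see the obstacles. They also observe that an accident becomes certain as $T\to\infty$. This leaves two questions. How long can an agent that reacts to the obstacles postpone the accident? And how much is lost by combining local threats?

The standard probabilistic model of a crowd is a Poisson field of Brownian particles [2, 3]. Two extremes of this model are understood. An agent that cannot see the obstacles does best by standing still [4], so speed is worthless to it. An agent that knows the future can survive forever in a sparse crowd [5], and among lattice random walks it can do so at bounded speed [6].

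The case relevant to control lies between these extremes, and its difficulty is collective. A single nearby obstacle catches a fleeing agent with probability $e^{-\Theta(v)}$. In the plane, however, a pocket with a wall of length $n$ occurs with probability roughly $e^{-n}$. Its entrance closes during the agent's visit with probability roughly $e^{-v/n}$. This suggests that an agent who enters pockets runs a risk near $e^{-\sqrt v}$, far above the threat of any one obstacle.

In this study, we show that traps of all sizes can be avoided simultaneously. The closest earlier idea is Kloster's strategy for Conway's angel problem [7], which optimizes a route under a score that *rewards* obstacles on one side of it. We adapt it to a crowd of positive density whose members all move at once. The results are as follows.

- The optimal mean time to collision in a dilute crowd is $e^{\Theta(v)}$ for every $d\ge2$ (Theorem 1).
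- In the plane, this behavior persists up to the percolation threshold and fails above it (Theorem 3).
- In the plane, attaining it requires a sensing range of order $v$, up to logarithms (Theorem 4).

## 2 Method

### 2.1 Problem formulation and setup

The obstacles $B_i(t)\in\mathbb R^d$ start from a Poisson process of intensity one and follow independent standard Brownian motions. A *policy* produces a path $X_t$ with $X_0=0$ and $|X_t-X_s|\le v|t-s|$. The position $X_t$ may depend on private randomness and on all obstacle paths up to time $t$. For a collision radius $r>0$, let

$$\tau=\inf\{t:\ |X_t-B_i(t)|\le r\text{ for some }i\},\qquad M(v,r)=\sup_{\text{policies}}E[\tau].$$

In the terminology of [1], $P(\tau\le T)$ is the threat of the policy.

The normalization loses nothing. For intensity $\lambda$ and variance $\sigma^2$, replace $v$ by $v\lambda^{-1/d}/\sigma^2$ and $r$ by $r\lambda^{1/d}$, and measure time in units of $\lambda^{-2/d}/\sigma^2$.

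The letters $c,C$ denote positive constants that may change from line to line. They never depend on $v$, $T$, the planning horizon $H$, or the policy.

### 2.2 The optimal time to collision

**Theorem 1.** For each $d\ge2$ there are $r_0,v_0,c,C>0$, depending only on $d$, such that for $v\ge v_0$ and $e^{-v}\le r\le r_0$,

$$e^{cv}\le M(v,r)\le e^{Cv}.$$

Thus, with physical speed and radius fixed, the optimal mean time is $\exp(\Theta(\lambda^{-1/d}))$ as $\lambda\to0$.

The lower bound follows from a static condition. The *clearance* of a path from a set of points is the distance between the two.

**Definition 1 (passable radius).** A radius $r$ is *passable* if there are $r<r'\le L$ with the following property. With probability at least $1-p$, some path in the planar rectangle $[0,3L]\times[0,L]\times\{0\}^{d-2}$ joins its short sides and has clearance at least $r'$ from $\{B_i(0)\}$. Here $p>0$ is an absolute constant, fixed in Section 5.3.

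**Theorem 2.** Suppose that $r$ is passable. There is $c>0$ such that, for all large $v$, we have $M(v,r)\ge e^{cv}$. Moreover, if the agent may choose its entry point within distance $v$ of the origin, some policy satisfies

$$P(\tau\le e^{cv})\le e^{-cv}.$$

The last statement needs the choice of entry point, since a fixed point may be covered or enclosed at time zero. In the other direction, the proof of Theorem 1 shows that $P(\tau>T)\le3T^{-2}$ for $T\ge e^{Cv}$, even with this choice. Hence any fixed nontrivial bound on the accident probability is feasible for $T\le e^{cv}$ and infeasible for $T\ge e^{Cv}$.

All proofs are in the appendix.

## 3 Reconnaissance and planning in a crowd

The policy has two parts. Planning solves a deterministic game on a lattice whose danger map changes slowly. Reconnaissance produces such a map from the crowd.

### 3.1 Planning

A *route* is a self-avoiding nearest-neighbor path $\gamma=(\gamma_s)_{s\in\mathbb Z}$ in $\mathbb Z^2$, all but finitely many of whose steps go east. The *excess* of a step is one minus its eastward displacement. Write $\mathrm{ex}(\gamma)$ for the total excess. A route divides the unit squares of the lattice, called *faces*, into those on its left and those on its right.

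**Definition 2 (plan).** A *plan* is a pair $(\gamma,S)$, where $\gamma$ is a route and $S\supseteq\gamma$ is a connected vertex set with $S\setminus\gamma$ finite. A face is *credited* if it is on the left of $\gamma$ and has a corner in $S$. If the agent's trail is $(x_s)_{s\le t}$, the plan is *available at step $t$* when $\gamma_s=x_s$ for all $s\le t$.

At step $t$ the agent sees weights $w_t(f)\in[0,1]$ on the faces. Fix an integer $H\ge100$, and put $\chi_t(f)=(1-\mathrm{dist}_\infty(x_t,f)/H)_+$. The *score* of a plan is

$$F_t(\gamma,S)=2\,\mathrm{ex}(\gamma)+|S\setminus\gamma|-5\sum_{f\text{ credited}}\chi_t(f)\,w_t(f).\tag{1}$$

The agent chooses an available plan of minimal score and moves to $x_{t+1}=\gamma_{t+1}$. We assume that the weights vanish up to some step $t_0$, so that the trail until then is an eastward ray.

Let $\eta=10^{-3}$, and let $\Lambda_t$ be the box of $\ell_\infty$-radius $H+1$ around $x_t$. Write $f\sim A$ if the face $f$ has a corner in $A$.

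**Lemma 1.** Suppose that for every $t\le t_1$ and every connected $A\subseteq\Lambda_t$ with $|A|\ge H$,

$$\sum_{f\sim A}w_t(f)\le\eta|A|,\qquad \sum_{f\sim A}|w_{t+1}(f)-w_t(f)|\le\frac{\eta|A|}{H}.\tag{2}$$

Then for every $t\le t_1$ a minimizing plan exists, and the face $f_t$ on the right of the edge $x_tx_{t+1}$ satisfies $w_t(f_t)<1$.

### 3.2 Reconnaissance

Brownian paths are too rough for the second condition in (2). We replace each obstacle by a *shadow* that stays close to it and moves slowly.

**Lemma 2.** Fix $\delta,a>0$, and let $H$ be large. Consider the obstacles that start in a fixed ball of radius at most $H^2$. Using private randomness, one can construct nonanticipating Lipschitz paths $Y_i$ on $[0,1]$ such that, with probability at least $1-Ce^{-H}$:

1. $|Y_i(t)-B_i(t)|\le\delta$ for all $i$ and $t$.
2. For almost every $t$ and every curve $\Gamma$ of length at most $H$,
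$$\sum_{i:\ \mathrm{dist}(Y_i(t),\Gamma)\le a}|Y_i'(t)|\le CH.$$

Most obstacles are followed individually. Unusually rough obstacles that lie along a common curve are followed jointly, with a shared speed budget. This sharing avoids a logarithmic loss in Theorem 1.

**Algorithm 1.** Take $H$ to be a small multiple of $v$, and repeat:

1. Update the shadows of the obstacles within distance $O(v)$.
2. Weight each face according to the clearance of the passages around it, measured from the shadows.
3. Minimize (1), and follow a passage along the first edge of the plan.

Section 5.3 specifies these steps.

### 3.3 Variants of the problem

#### 3.3.1 Dense crowds

Let $d=2$. Let $r_c$ be the critical radius for the union of discs around a unit Poisson process to have an unbounded component.

**Theorem 3.** If $0<r<r_c$, then $e^{cv}\le M(v,r)\le e^{Cv}$ for all large $v$, with constants depending on $r$. If $r>r_c$, then $\sup_vM(v,r)<\infty$.

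#### 3.3.2 Limited sensing range

A policy has *range $\rho$* if its path is unchanged whenever obstacle paths are modified only at moments when both the old and the new position are farther than $\rho$ from the agent. Memory and computation are unrestricted. Let $M_\rho(v,r)$ be the optimal mean time among these policies.

**Theorem 4.** Let $d=2$ and fix $r>0$. For all large $v$ and all $1\le\rho\le v$,

$$M_\rho(v,r)\le\exp\!\big(\sqrt{v\rho}\,(\log v)^{14}\big).$$

This covers every policy that sees the crowd only through single-obstacle threat functions of range $\rho$, however they are combined. For bounded $\rho$, such a policy attains an exponent of at most $v^{1/2+o(1)}$, against the optimal $\Theta(v)$ when $r<r_c$.

## 4 Conclusion

In a passable crowd, the optimal risk has the same exponential order as the risk from one nearby obstacle. Local threat functions cannot achieve this in the plane, because they do not see enclosures as they form. A planner with a long view can.

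We have not determined the constant in the exponent, the behavior at $r=r_c$, or whether Theorem 4 is sharp for small $\rho$. We make no claim that (1) can be minimized efficiently.

## 5 Appendix

### 5.1 Proof of Lemma 1

Let $V_t$ be the minimal score at step $t$, and let $P_t$ be the excess of the trail up to step $t$. We first prove by induction that

$$V_{t+1}\le V_t+\tfrac14,\qquad P_t-P_s\le\tfrac18(t-s)+\tfrac H2\quad(s\le t).\tag{3}$$

Both statements are trivial for $t<t_0$. Assume that they hold before step $t$.

**Size of a plan.** For a plan available at step $t$, put

$$D=2(\mathrm{ex}(\gamma)-P_t)+|S\setminus\gamma|.$$

Its score is $2P_t+D-\Theta$, where $\Theta$ is the term subtracted in (1).

Consider a vertical strip of width $2H+2$. By (3), the trail advances eastward by at least $\frac78(s'-s)-\frac H2$ between steps $s\le s'<t$. So at most $3H$ of its vertices before step $t$ lie in the strip. The rest of $\gamma$ has at most $2H+3+\mathrm{ex}(\gamma)-P_t$ vertices there.

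For any box $\Lambda$ of radius $H+1$, let $A$ consist of $S\cap\Lambda$ and the $8(H+1)$ boundary vertices of $\Lambda$. Since $S$ is infinite and connected, $A$ is connected. The preceding counts give

$$H\le|A|\le14H+D.\tag{4}$$

By (2), $\Theta\le(14H+D)/200$. The score is determined by the integer $D$ and by which faces in $\Lambda_t$ are credited. It therefore takes finitely many values below any level, and a minimizer exists.

Let $j\le t$ be a step at which the trail up to $t$ is farthest east. Continuing straight east is available at step $j$, so $V_j\le2P_j$. Also $P_t-P_j\ge t-j$. Hence

$$V_t\le V_j+\tfrac14(t-j)\le2P_t.\tag{5}$$

A minimizer $(\gamma,S)$ therefore satisfies $D\le\Theta\le(14H+D)/200$, which gives $D\le\Theta\le H/10$.

**Slow change of the score.** Consider any plan whose vertex set is this $S$ with at most two vertices added. By (4), its set $A$ in any box $\Lambda_s$ has at most $15H$ vertices. All faces on which $\chi_s$ or $\chi_{s+1}$ is positive lie in $\Lambda_s$, and

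$$|\chi_{s+1}w_{s+1}-\chi_sw_s|\le|w_{s+1}-w_s|+w_s/H.$$

So (2) gives, for this plan and every $s\le t$,

$$|F_{s+1}-F_s|\le5\cdot2\eta\cdot15\le\tfrac14.\tag{6}$$

The minimizer remains available at step $t+1$, which proves the first part of (3). The second part follows from

$$2P_t-H/10\le V_t\le V_s+\tfrac14(t-s)\le2P_s+\tfrac14(t-s),$$

where we used (5) at step $s$. This completes the induction.

**Safety.** Suppose that $f=f_t$ has weight one. Let $j\le t$ and $k\ge t+1$ be the first and last indices at which $\gamma$ visits a corner of $f$.

Replace the part of $\gamma$ between these indices by an arc through the interior of $f$. This arc is a cross-cut of the region on the right of $\gamma$, so the replacement only enlarges the region on the left. Now slide the arc to its right, onto the boundary of $f$. The result $\gamma'$ uses at most three edges between $\gamma_j$ and $\gamma_k$. It is self-avoiding by the choice of $j$ and $k$. Its left side contains $f$ and the left side of $\gamma$.

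Put $S'=S\cup\gamma'$. Then

$$\mathrm{ex}(\gamma')\le\mathrm{ex}(\gamma)+3-(k-j),\qquad |S'\setminus\gamma'|\le|S\setminus\gamma|+k-j-1.$$

Every credited face remains credited. The face $f$ becomes credited, and $\chi_t(f)=1$. Thus $F_t(\gamma',S')\le V_t-(k-j)$.

This plan was already available at step $j$. By (6) and (3),

$$V_j\le F_j(\gamma',S')\le V_t-(k-j)+\tfrac14(t-j)\le V_j-(k-j)+\tfrac12(t-j)<V_j,$$

a contradiction. ∎

### 5.2 Proof of Lemma 2

**A chaser.** Let $W$ be a Brownian motion in $\mathbb R^m$, and let $U\ge1$. Put

$$\Psi(g)=\beta^{-1}\log\sum_{j=1}^m(e^{\beta g_j}+e^{-\beta g_j}),\qquad\beta=U\log(2m).$$

Then $\|g\|_\infty\le\Psi(g)\le\|g\|_\infty+1/U$ and $\|\nabla\Psi\|_1\le1$. Let

$$dG=dW-U\nabla\Psi(G)\,dt,$$

started independently from its stationary density, which is proportional to $e^{-2U\Psi}$.

The *chaser* has velocity $U\nabla\Psi(G)$, whose $\ell_1$-norm is at most $U$. Over any interval, its lag behind $W$ changes by the increment of $G$. It *fails at tolerance $b$* when $\|G\|_\infty\ge b$ for the first time. We claim that

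$$P(\text{failure during }[0,1])\le9\cdot2^m(1+3U/b)\,e^{-Ub/6}.\tag{7}$$

Under the density proportional to $e^{-2U\|g\|_\infty}$, the norm has a Gamma law of shape $m$ and rate $2U$. Hence $E\,e^{U\|G_t\|_\infty}\le e^22^m$, and

$$P(\|G_t\|_\infty\ge b/3)\le e^22^me^{-Ub/3}.$$

Apply this on a time grid of mesh $b/(3U)$. Between grid times, the drift moves a coordinate by at most $b/3$. The noise moves some coordinate by $b/3$ with probability at most $2me^{-Ub/6}$. A union bound proves (7).

**Levels and the pool.** Let $k_0$ be a large constant, and let $k_*$ be the least $k$ with $16^k\ge H$. For each obstacle and each $k_0\le k<k_*$, run a chaser throughout $[0,1]$ with $m=d$, $U=8^k$ and $b=2^{-k}$.

The *level* of an obstacle is the least $k$ whose chaser has not yet failed, or $k_*$ if all have failed. By (7), an obstacle ever has level at least $k>k_0$ with probability at most $p_k=e^{-4^k/30}$. Its shadow starts at $B_i(0)$ and uses the velocity of the chaser at its current level.

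For $k_0<k\le k_*$, put $m_k=\lceil H/16^k\rceil$. A *$k$-bundle* is a sequence of $m_k$ distinct obstacles of current level $k$, not yet pooled, whose starting points form a polygonal path of length at most $2H$. As soon as a bundle exists, move its members to the *pool*. Since $m_{k_*}=1$, every obstacle of level $k_*$ is pooled at once.

The pool has $H$ slots. A slot is driven by a private $d$-dimensional Brownian motion until an obstacle enters it, and by that obstacle's increments afterwards. By Lévy's characterization, the slots together form a Brownian motion in $\mathbb R^{dH}$. Run one chaser for this motion, with $b=\delta/(4\sqrt d)$ and $U=C_1H$. A pooled shadow uses the velocity of its slot. For large $C_1$, (7) bounds the failure probability by $e^{-H}$.

**The pool rarely overflows.** Call a sequence a *$k$-candidate* if it consists of $m_k$ distinct obstacles that reach level at least $k$ during $[0,1]$ and whose starting points satisfy the length condition above. For $u_1,\dots,u_{m-1}\in\mathbb R^d$,

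$$\mathbf 1\Big\{\sum|u_j|\le2H\Big\}\le\exp\Big(m-\frac m{2H}\sum|u_j|\Big).$$

We integrate this bound and use the multivariate Mecke formula together with $H/m_k\le16^k$. For large $k_0$ this gives

$$e^{m_k}E[\#\,k\text{-candidates}]\le CH^{2d}(C16^{dk}p_k)^{m_k}\le CH^{2d}e^{-m_k4^k/60}.$$

Since $m_k4^k\ge\max(H/4^k,4^k)\ge\sqrt H$, the sum over $k$ is at most one for large $H$.

Now sum $e^{\text{total size}}$ over all families of pairwise disjoint candidates. By the Mecke formula again, the expectation is at most $\sum_j1/j!=e$. The pooled bundles form such a family. So more than $H$ slots are requested with probability at most $e^{1-H}$.

**The two conclusions.** Suppose that the pool neither overflows nor fails. The lag of any shadow is at most

$$2\sqrt d\sum_{k\ge k_0}2^{-k}+\delta/2\le\delta,$$

which is the first conclusion.

Fix a time and a curve $\Gamma$ of length at most $H$. An unpooled shadow of level $k$ within distance $a$ of $\Gamma$ started within $a+8^k$ of it. Suppose that there were $m_k$ such shadows, with $k>k_0$. Ordering their starting points along $\Gamma$ would give a polygonal path of length at most

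$$H+2(m_k-1)(a+8^k)\le2H.$$

They would form a bundle, which is impossible. So these levels contribute total speed at most $\sum_k8^kH/16^k\le H$. The pool contributes at most $C_1H$.

It remains to treat level $k_0$, where speeds are bounded and starting points lie within a bounded distance of $\Gamma$. Every relevant $\Gamma$ lies within a bounded distance of one of $e^{CH}$ lattice walks of length $CH$. The number of starting points near one such walk is Poisson with mean at most $CH$. For large $C'$, all these counts are at most $C'H$ except with probability $e^{-H}$. ∎

### 5.3 Proof of Theorem 2

Take $r',L$ from Definition 1, and put $\delta=(r'-r)/5$. The agent stays in the first coordinate plane.

Associate to $z\in\mathbb Z^2$ the square $Q_z=2Lz+[-L/2,L/2]^2$. Associate to an edge $zz'$ the $3L\times L$ rectangle spanned by $Q_z$ and $Q_{z'}$. For a face $f$ and a point set $Y$, let $c_f(Y)$ be the minimum, over the four edges of $f$, of the supremal clearance of a long crossing of the edge's rectangle.

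Any crossing can be replaced by a self-avoiding crossing on a fixed fine grid, within distance $\delta$ of the original. Grid crossings have bounded length. Let $C_0\ge2L$ be three times such a bound. One lattice step will last $\Delta=C_0/v$. Put $H=\lfloor c_0v\rfloor$, where $c_0$ is small.

**Weights.** For each window $[j/2,j/2+1]$, $j\ge0$, apply Lemma 2 with $a=5L$. Use the obstacles within distance $4v$ of the center of the agent's current square at the start of the window. For $j=0$, use the origin as center. Call the resulting shadows $Y^j$.

Let $\psi_j$ be piecewise linear functions with slopes at most two in absolute value. Choose them to form a partition of unity on $[0,\infty)$, with $\psi_j$ supported in window $j$. At real time $s$, set

$$w(f,s)=\sum_j\psi_j(s)\min\Big\{1,\frac{(r+4\delta-c_f(Y^j(s)))_+}{\delta}\Big\}.$$

For $t\ge0$ let $w_t(f)=w(f,t\Delta)$. To initialize, put $w_t=(1+t/H)_+w_0$ for $t<0$, and simulate the lattice game from $x_{-H}=0$. This simulation uses only information available at time zero.

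**The good event.** Fix $T\ge1$. Call a face *bad* at time $s$ if $c_f(\{B_i(s)\})<r'$. At every fixed time the obstacles form a unit Poisson process, so a face is bad with probability at most $4p$. Since $r'\le L$, the faces split into nine classes within each of which these events are independent.

There are at most $16^n$ connected sets of $n$ vertices containing a given vertex, and each touches at most $4n$ faces. The probability that one of these sets touches more than $\eta n$ bad faces is therefore at most

$$16^n\,2^{4n}(4p)^{\eta n/9}.$$

We fix $p$ so that this is at most $e^{-n}$.

We require the following up to time $T+2$, in the ball of radius $10v(T+2)$ around the origin.

- At each step time, every connected vertex set $A$ with $|A|\ge H$ touches at most $\eta|A|$ bad faces.
- The conclusions of Lemma 2 hold for every window and every possible lattice center.
- No obstacle that visits the ball during an interval $[t\Delta,(t+2)\Delta]$ moves more than $\delta$ in that interval.
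- No obstacle that visits the ball during a window moves more than $v$ in that window.

By Gaussian tail bounds and a union bound, these requirements hold except with probability $(vT)^Ce^{-cv}$. Requiring Lemma 2 for every possible center accounts for the agent's adaptive choice of center.

We work on this event. For small $c_0$, all faces relevant during a window, together with their $r'$-neighborhoods, lie within $2v$ of its center. Obstacles without a shadow therefore do not affect them.

**Verification of (2).** A face of positive weight is bad, since shadows are within $\delta$ of their obstacles. This proves the first condition.

Let $A$ be connected with $|A|\ge H$. A curve of length at most $4L|A|$ visits the centers of all its squares. Cut this curve into at most $C|A|/H$ pieces of length at most $H$.

The truncated clearance in the definition of $w(f,s)$ depends only on shadows within $r'$ of the rectangles of $f$. It changes at a rate bounded by the sum of their speeds. Each shadow affects at most nine faces. Lemma 2 and the bound on $\psi_j'$ give, for almost every $s$,

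$$\sum_{f\sim A}|\partial_sw(f,s)|\le C|A|.$$

The constant does not depend on $c_0$. The change in one step is thus at most $CC_0|A|/v\le\eta|A|/H$ when $c_0$ is small. For $t<0$, both conditions in (2) follow from the bound on bad faces at time zero.

**Physical motion.** By Lemma 1, $w_t(f_t)<1$. Hence $c_{f_t}(Y^j(t\Delta))>r+3\delta$ for some active window $j$. All four rectangles of $f_t$ therefore have grid crossings whose clearance from the true obstacles exceeds $r+\delta$ at time $t\Delta$. These crossings remain free of collisions until time $(t+2)\Delta$.

Suppose that the agent begins step $t$ on a subpath, found at step $t-1$, that joins opposite sides of $Q_{x_t}$. The two edges of $f_t$ at $x_t$ provide a horizontal and a vertical crossing of this square. These meet each other, and one of them meets the old subpath. The agent can thus reach the crossing for the edge $x_tx_{t+1}$ and follow it to a subpath that crosses $Q_{x_{t+1}}$. The journey has length at most $C_0$, so it fits in one step.

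At time zero, the agent enters at a grid point $\xi$ on a crossing of $Q_{x_0}$ supplied by $f_0$. Then $|\xi|\le v$. Taking $T=e^{cv}$ with $c$ small proves the probability bound.

Finally, $\xi$ has at most $Cv^2$ possible values. For some deterministic $\xi_0$, the good event and $\{\xi=\xi_0\}$ occur together with probability at least $c/v^2$. Translate the construction by $-\xi_0$, and let the agent stand still if the entry point is not the origin. This gives $M(v,r)\ge cT/v^2$, which proves the first claim with a smaller $c$. ∎

### 5.4 Proof of Theorem 1

For the lower bound, take $L=r'$ so small that the $r'$-neighborhood of the rectangle in Definition 1 is empty with probability at least $1-p$. Then $r_0=r'/2$ is passable. Theorem 2 applies, and $M$ is nonincreasing in $r$.

For the upper bound, we first set up a scheme that is also used for Theorems 3 and 4. Its coupling step is a version of the one in [3].

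**Repeated attempts.** Fix $0<\varepsilon\le1/6$. Let $T$ be large and $1\le u\le T$. Suppose that, except with probability $T^{-2}$, the agent's displacement in any unit of time before $\min(\tau,T)$ is at most $u$. With $K=K(\varepsilon,d)$ chosen below, put

$$\ell=(\log T)^2,\qquad R=4u(K+1)\ell^2.$$

Divide time into periods of length $(K+1)\ell^2$, and space into cubes of side $\ell$. Except with probability $T^{-2}$, every cube within $T^3$ of the origin contains at least $(1-\varepsilon)\ell^d$ obstacles at the start of every period before $T$.

Condition on the history at the start of a period with this property, and let $x$ be the agent's position. In each cube within $2R$ of $x$, select an independent Poisson number of obstacles with mean $(1-2\varepsilon)\ell^d$. Enough obstacles are available with probability $1-o(1)$.

Let $\varphi$ be the Gaussian density at time $K\ell^2$, and put $g_Q(y)=\min_{z\in Q}\varphi(y-z)$. Retain a selected obstacle that moves from $z\in Q$ to $y$ in this time with probability $g_Q(y)/\varphi(y-z)$. Up to the $o(1)$ exceptional event, the retained endpoints form a Poisson process of intensity

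$$(1-2\varepsilon)\sum_Q\ell^dg_Q(y).$$

For large $K$, the Riemann sum is at least $1-\varepsilon$ throughout the ball of radius $R$ around $x$. So with probability $1-o(1)$, the crowd now contains a Poisson process $\Pi$ of intensity $1-3\varepsilon$ on that ball.

Suppose that $\Pi$ has, with probability at least $3/4$, a property with the following consequence: whatever the rest of the history, an agent within $R/2$ of $x$ collides in the next $\ell^2$ time units with probability at least $q$. Then each period ends in a collision, or in a violation of the displacement bound, with conditional probability at least $q/2$. Hence

$$q\ge T^{-1/2}\quad\Longrightarrow\quad P(\tau>T)\le3T^{-2}.\tag{8}$$

If this holds for all $T\ge T_0$, then $E[\tau]\le T_0+3$.

**Forcing a close encounter.** Take $u=v$ and $\varepsilon=1/6$. Divide space into cells of a large constant side, and call two cells adjacent if they touch. By counting connected sets, with probability at least $3/4$ every cluster of cells in the ball that contain no point of $\Pi$ has at most $n=\lceil C\log R\rceil$ cells.

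If the agent's cell is occupied, an obstacle is already within a constant distance $D$. Otherwise, consider the agent's cluster of empty cells. Require one obstacle in each adjacent cell to move at most one during the next unit of time. Also require each cell of the cluster to receive a separate further obstacle at the end of that time.

Among any $n+1$ consecutive cells, one is occupied. So the further obstacles can be found within distance $Cn^2$, and the requirements have probability at least $e^{-Cn^5}$. Whether or not the agent leaves the cluster, it then comes within distance $D$ of an obstacle. We may assume $D\ge r$.

**From an encounter to a collision.** Restart time at the first such encounter. Let $Z=B_i-X$ for the obstacle involved, and put $h(z)=|z|^{1-d}e^{-4v|z|}$. Differentiation gives

$$\tfrac12\nabla^2h-v|\nabla h|\ge4v^2h.$$

So $e^{-4v^2t}h(Z_t)$ is a bounded submartingale until $|Z|$ reaches $r$. By optional stopping, a collision occurs within one unit of time with probability at least

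$$(r/D)^{d-1}e^{-4vD}-e^{-4v^2}\ge e^{-Cv},$$

where we used $r\ge e^{-v}$ and $v\ge v_0$.

Thus $q\ge\exp(-Cv-C\log^5R)$. This is at least $T^{-1/2}$ for all $T\ge e^{C'v}$, and (8) completes the proof. ∎

### 5.5 Proof of Theorem 3

We use two standard facts about discs of radius $r$ around a planar unit Poisson process [8, 9, 10].

- If $r<r_c$, the complement of the discs crosses a $3L\times L$ rectangle in the long direction with probability tending to one as $L\to\infty$.
- If $r>r_c$, the union of the discs contains a circuit around $[-n,n]^2$ inside $[-3n,3n]^2$, except with probability $Ce^{-cn}$.

The first fact, applied to some $r'\in(r,r_c)$, shows that every $r<r_c$ is passable. Theorem 2 gives the lower bound. The upper bound of Section 5.4 applies to any fixed $r>0$.

Now let $r>r_c$. Choose $\delta,\varepsilon>0$ with $(r-\delta)\sqrt{1-3\varepsilon}>r_c$. By scaling, the second fact applies to intensity $1-3\varepsilon$ and radius $r-\delta$.

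**Confinement.** Choose $\theta>0$ so that a Brownian path moves at most $\delta$ in time $\theta$ with probability at least $1-3\varepsilon$. In each interval $[j\theta,(j+1)\theta]$, the obstacles that do so start from a Poisson process of at least that intensity. The discs of radius $r-\delta$ around their starting points stay covered throughout the interval.

By a union bound, except with probability $T^{-2}$, these discs enclose every point within $T^2$ of the origin by a circuit of diameter at most $C\log T$, in every interval before $T$. A surviving agent cannot cross these circuits. We may therefore use the scheme of Section 5.4 with $u=C\log T$, regardless of $v$.

**Contraction.** Put $n=C\log R$. With probability at least $3/4$, every point within $R/2$ of $x$ is enclosed by a circuit of diameter $Cn$ that is covered by at most $Cn^2$ discs of radius $r-\delta$ around points of $\Pi$.

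Take such a circuit around the agent. Over one unit of time, contract it linearly to a point, together with the centers of its discs. By the Cameron–Martin formula, each corresponding obstacle stays within $\delta$ of its contracting center with probability at least $e^{-Cn^2}$. If all do so, the circuit stays covered while it shrinks, and the agent must meet it.

Hence $q\ge e^{-Cn^4}\ge\exp(-C(\log\log T)^4)$. So (8) holds for all $T\ge T_0(r)$, uniformly in $v$. ∎

### 5.6 Proof of Theorem 4

Use the scheme of Section 5.4 with $u=v$ and $\varepsilon=1/6$. Put $m=\lceil\sqrt{v\rho}\rceil$ and $n=(\log R)^2$, and assume $T\ge\exp(m\log^{13}v)$.

Divide the plane into *tiles* of side $n$. With probability at least $3/4$, every tile in the ball of radius $R$ contains $\lceil n^2/4\rceil$ points of $\Pi$. Reserve that many obstacles for each tile. Restart time at the beginning of the attempt, and condition on the history and on the agent's private randomness.

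Place *posts* along the boundary of a square, at spacing between $r/4$ and $r/2$. Call the square a *cage* if each post has its own obstacle, called a *guard*, within distance $r/4$.

**Building an unseen cage.** With probability at least $1/2$, no reserved obstacle moves more than $n$ during $[0,1]$. Fix an outcome in this event.

The *age* of a tile is the time elapsed, at time one, since the agent was last within $\rho+10n$ of it. It is one if there was no such visit during $[0,1]$. Consider the $m$ square rings of tiles at tile distances $m,\dots,2m-1$ from the tile containing $X_1$. Their tiles have ages at least $\min(1,mn/(2v))$.

For $mn/(2v)\le a<1$, the agent's path during its last $a$ time units has length at most $va$. At most $Cva\rho$ tiles therefore have age at most $a$. Summing over dyadic ranges of ages, the total of $1/\mathrm{age}$ over all the rings is at most $Cm^2+Cv\rho\log v$. So some ring satisfies

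$$\sum_{\text{tiles of the ring}}\frac1{\mathrm{age}}\le Cm\log v.$$

Take the square through the centers of the tiles of this ring. In each of its tiles, assign reserved obstacles to the at most $Cn$ posts by a fixed rule.

Add a constant drift to each assigned obstacle during the last $2^{-k}$ time units, where $\mathrm{age}/2\le2^{-k}<\mathrm{age}$. Choose its total displacement from a grid of mesh $r/8$, so that the obstacle ends within $r/4$ of its post. Both the old and the new path stay within $10n$ of the tile. The modification is thus out of the agent's range and leaves the agent's path unchanged. In the modified outcome, $X_1$ is inside a cage.

This shift $\zeta$ has Cameron–Martin norm

$$\|\zeta\|^2\le Cn^3m\log v\le Cmn^4.$$

It is determined by the ring, the integers $k$, and the grid displacements, so there are at most $e^{Cmn^2}$ possible shifts. Some fixed $\zeta$ is therefore used on an event $E$ with $P(E)\ge e^{-Cmn^2}$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give

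$$P(E+\zeta)\ge P(E)^2e^{-\|\zeta\|^2}\ge e^{-Cmn^4}.$$

With at least this probability, the agent is caged at time one and every unused reserved obstacle has moved at most $n$.

**Shrinking the cage.** In each following unit of time, impose three requirements.

- Each current guard stays within $r/2$ of its post and ends within $r/4$ of it.
- Unused reserved obstacles, each from the tile of its post, end within $r/4$ of the posts of the four half-size subsquares.
- All other unused reserved obstacles move at most $n$.

The old boundary stays covered, so a surviving agent ends in a cage of half the size.

After at most $C\log v$ rounds, the side is at most $2n$. Each tile supplies at most $Cn$ obstacles per round, so the reserves suffice. A new guard travels at most $n^2$, and each round involves at most $Cmn$ guards. All rounds therefore succeed with probability at least $e^{-Cmn^6}$. Contracting the last cage as in Section 5.5 has probability at least $e^{-Cn^3}$ and forces a collision.

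Thus $q\ge e^{-Cmn^6}$. Since $\log T\ge\sqrt v$, we have $n\le C(\log\log T)^2$. For large $v$ it follows that $q\ge T^{-1/2}$ for all $T\ge\exp(m\log^{13}v)$. Now (8) gives the theorem. ∎

### 5.7 Related works

Composing single-obstacle value functions remains a common approach to navigation [1, 11, 12]. It is recognized that several obstacles can close every escape route although each can be evaded alone [12]. Theorems 3 and 4 quantify this effect for a random crowd.

The mobile Poisson model goes back to van den Berg, Meester and White [2]. Detection of a target that moves independently of the obstacles is studied in [3, 4], and of a clairvoyant target in [5, 6]. Karaman and Frazzoli [13] find a critical speed for flight through a static random forest. We know of no earlier determination of the optimal survival time for a nonanticipating agent of finite speed in the mobile model.

The angel problem was solved independently by several authors, including Kloster [7], Máthé [14] and Gács [15]. Gács allows fractional obstacles. The reward for obstacles on the left of a route, and the comparison with an earlier shortcut in Section 5.1, are Kloster's ideas. The connected set $S$, the moving horizon, and the treatment of weights that rise and fall at positive density are the additions needed here.

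The chaser of Section 5.2 is a smoothed, two-sided relative of the "push the laggard" control in Aldous's up-the-river problem [16].
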